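\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pc}{p_{\mathrm{c}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tZ}{\tilde{Z}}

\begin{document}

\title{A Short Proof of the Strong Converse Exponent for Remote Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Joudeh used the method of types to find the strong converse exponent of
remote lossy source coding, for finite-alphabet memoryless sources and additive
distortion. We give a short, self-contained proof of their theorem that uses
neither types nor a covering lemma. Achievability follows from one pointwise
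bound on rejection sampling, together with the law of large numbers and the
central limit theorem. The converse computes the entropy of the source
conditioned on correct reconstruction, and holds at every blocklength with no
prefactor.
\end{abstract}

\section{Introduction}
Suppose that a discrete memoryless source $X^n$ must be reproduced from a
rate-$R$ description, and that the encoder sees only a noisy version $Y^n$ of it.
This is remote lossy source coding. It extends Shannon's rate-distortion problem
\cite{shannon}, and its rate-distortion function was found by Dobrushin and
Tsybakov \cite{dobrushin}.

Finer information comes from the probability that the distortion exceeds a level
$\Delta$. At rates above the rate-distortion function, its exponent is due to
Marton \cite{marton} when $Y^n=X^n$, and to Weissman and Merhav \cite{weissman} in
the remote case. At lower rates it is the probability of meeting the level
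$\Delta$ that vanishes, and its exponent is called the strong converse exponent.
For $Y^n=X^n$ it appears in \cite[Problem 9.6]{ck}, and Wu and Joudeh \cite{wj}
determined it in the remote case. Their proof is the only one we know of. Its
achievability part applies the type covering lemma, partitions each type class
into cells, retains the largest cells, and then estimates the probabilities of
conditional type classes. Its converse counts sequences in a two-level partition
of each type class.

Here we prove the theorem of \cite{wj} without any of these steps. We show that
rejection sampling from $M$ random codewords maps an observation $\by$ to a
reconstruction $\bz$ with probability at least
\[
  \tfrac12\min\{Q^n(\bz|\by),\,MQ^n(\bz)\},
\]
where $Q$ is a test distribution. This needs only the union bound, and the two
entries of the minimum give the two branches of the exponent. All rates are
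therefore handled at once, and $Q$ is never rounded to a type. For the converse,
we express the probability of correct reconstruction through a single entropy and
bound that entropy by the chain rule.

Both techniques come from earlier work, and our contribution is the short proof
that they yield here. Conditioning on an event and then single-letterizing goes
back to Csisz\'ar \cite{csiszar}. It was developed for strong converses by Gu and
Effros \cite{gu} and by Tyagi and Watanabe \cite{tyagi}. It gives tight exponents
for the Wyner--Ahlswede--K\"orner \cite{takeuchi}, Wyner--Ziv \cite{watanabe} and
information bottleneck \cite{wjib} problems. Our converse is an instance of that
method, with no auxiliary random variable. The achievability proofs in these three
papers still use types, combined in \cite{watanabe} with Poisson matching.

Rejection sampling is a standard tool in channel simulation \cite{cao}. Our
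pointwise bound is an elementary variant of the rounding argument of Oufkir, Fawzi
and Berta \cite{ofb}, and the same minimum underlies \cite[Proposition 1]{occb}.
Bounding the success probability of a random code directly, with no covering
lemma, is the approach of Yassaee, Aref and Gohari \cite{yag}. For $Y^n=X^n$, Liu,
Cuff and Verd\'u \cite{lcv} recovered the achievability of the exponent from a
one-shot resolvability bound. Nonasymptotic bounds for the remote problem are
given in \cite{kostina}. No result of these papers is invoked in our proofs.

We use the following notation. Alphabets are finite and logarithms are binary.
Bold letters denote sequences of length $n$. We write $[M]=\{1,\dots,M\}$ and
$|a|^+=\max\{a,0\}$. A subscript $Q$ indicates the pmf under which a quantity is
computed, and $Q^n$ is the $n$-fold product of $Q$. Marginals and conditionals are
identified by their arguments, as in $Q^n(\bz)$ and $Q^n(\bz|\by)$. Finally,
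$Q\ll P$ means that $Q$ vanishes wherever $P$ does.

\section{Problem Setup and Main Results}
Let $(X^n,Y^n)$ be i.i.d.\ with pmf $P=P_{XY}$ on $\mathcal X\times\mathcal Y$.
Let $\mathcal Z$ be the reconstruction alphabet, written $\hat{\mathcal X}$ in
\cite{wj}. Given $d:\mathcal X\times\mathcal Z\to[0,\infty)$, put
$\bar d(\bx,\bz)=\frac1n\sum_{i=1}^n d(x_i,z_i)$. A code of rate $R\ge0$ is a pair
of maps $f_n:\mathcal Y^n\to[M]$ and $g_n:[M]\to\mathcal Z^n$, where
$M=\lfloor 2^{nR}\rfloor$. The best probability of correct reconstruction is
\[
  \pc(n,R,\Delta)=\max_{f_n,g_n}
  \Prob\{\bar d(X^n,g_n(f_n(Y^n)))\le\Delta\}.
\]
This is zero for all $n$ unless
\[
  \Delta\ge\Delta_0\triangleq\min\{d(x,z):P_X(x)>0,\ z\in\mathcal Z\}.
\]
The range $\Delta\ge\Delta_0$ includes the one considered in \cite{wj}, which is
$\Delta\ge\Delta_{\min}\triangleq
\min_{\phi:\mathcal Y\to\mathcal Z}\E[d(X,\phi(Y))]$.

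\subsection{Main Results}
Let $\mathcal Q(\Delta)$ be the set of pmfs $Q$ on
$\mathcal X\times\mathcal Y\times\mathcal Z$ with $Q_{XY}\ll P_{XY}$ and
$\E_Q[d(X,Z)]\le\Delta$. For such $Q$, set
\begin{align}
  F(Q,R)&\triangleq D(Q_{XY}\|P_{XY})+I_Q(X;Z|Y)\nonumber\\
        &\qquad+|I_Q(Y;Z)-R|^+.\label{eq:F}
\end{align}
When $\Delta\ge\Delta_0$, the set $\mathcal Q(\Delta)$ is nonempty and compact,
and $F(\cdot,R)$ is continuous on it. We may thus define
\begin{equation}
  E(R,\Delta)\triangleq\min_{Q\in\mathcal Q(\Delta)}F(Q,R).\label{eq:E}
\end{equation}
Writing $Q=Q_{XY}Q_{Z|XY}$ turns \eqref{eq:E} into the nested minimum of
\cite[Theorem 1]{wj}, since the condition $Q_{XY}\ll P_{XY}$ only removes pmfs of
infinite divergence.

\begin{theorem}\label{thm:main}
For every pmf $P_{XY}$ on finite alphabets, every $R\ge0$ and every
$\Delta\ge\Delta_0$,
\begin{equation}
  \lim_{n\to\infty}-\frac1n\log\pc(n,R,\Delta)=E(R,\Delta).\label{eq:main}
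\end{equation}
In addition, $\pc(n,R,\Delta)\le2^{-nE(R,\Delta)}$ for every $n\ge1$.
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:ach} bounds $\pc$ from below, and Section~\ref{sec:conv} bounds
it from above.
\end{IEEEproof}

Equation \eqref{eq:main} is the theorem of Wu and Joudeh. For completeness we also
prove their companion result. For $\Delta\ge\Delta_{\min}$, the remote
rate-distortion function $R_{\mathrm r}(\Delta)$ is the minimum of $I_Q(Y;Z)$ over
those $Q\in\mathcal Q(\Delta)$ that have the form $P_{XY}Q_{Z|Y}$.

\begin{proposition}\label{prop:regime}
Fix $\Delta\ge\Delta_{\min}$. Then $E(R,\Delta)$ is continuous in $R$, and it is
positive exactly when $R<R_{\mathrm r}(\Delta)$.
\end{proposition}
\begin{IEEEproof}
This is shown in Section~\ref{sec:regime}.
\end{IEEEproof}

As observed in \cite{wj}, the theorem contains two older results. If
$R\ge\log|\mathcal Z|$, the last term of \eqref{eq:F} vanishes, which gives the
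deception exponent of \cite[Theorem 1]{kang}. If $X=Y$, the middle term vanishes,
which gives \cite[Problem 9.6]{ck}.

\section{Achievability}\label{sec:ach}
Fix $Q\in\mathcal Q(\Delta)$ and $\epsilon>0$. We prove that, for all large $n$,
\begin{equation}
  \pc(n,R,\Delta)\ge\tfrac18\,2^{-n(F(Q,R)+\epsilon)}.\label{eq:ach}
\end{equation}
Choosing a minimizer $Q$ in \eqref{eq:E} and letting $\epsilon\downarrow0$ then
gives $\limsup_n-\frac1n\log\pc(n,R,\Delta)\le E(R,\Delta)$. For letters $y$ with
$Q_Y(y)=0$, we take $Q_{Z|Y}(\cdot|y)=Q_Z$.

\subsection{Coding Scheme}
Draw the codewords $g_n(1),\dots,g_n(M)$ independently from $Q_Z^n$. For each
$\by\in\mathcal Y^n$ and $m\in[M]$, toss a separate coin to decide whether $\by$
\emph{accepts} $m$. If $g_n(m)=\bz$, the acceptance probability is
\[
  \min\Big\{1,\ \frac{Q^n(\bz|\by)}{MQ^n(\bz)}\Big\}.
\]
Let $f_n(\by)$ be the first index that $\by$ accepts, or $1$ if there is none.
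These choices are made in advance, independently of the source, so each outcome is
a deterministic code of rate $R$.

Fix $\by$. The $M$ trials, each consisting of a codeword and its coin, are
independent. A given trial produces $\bz$ and is accepted with probability
\[
  a(\bz)=\min\{Q^n(\bz),\ Q^n(\bz|\by)/M\}.
\]
Since $\sum_{\bz}a(\bz)\le1/M$, the union bound shows that the first $m-1$ trials
are all rejected with probability at least $1-(m-1)/M$. Summing over the first
accepted index,
\begin{align}
  &\Prob\{g_n(f_n(\by))=\bz\}\nonumber\\
  &\quad\ge\sum_{m=1}^M\Big(1-\frac{m-1}{M}\Big)a(\bz)
   =\frac{M+1}{2}\,a(\bz)\nonumber\\
  &\quad\ge\tfrac12\min\{Q^n(\bz|\by),\,MQ^n(\bz)\}.\label{eq:point}
\end{align}

\subsection{Exponent Analysis}
The best code does at least as well as the average one, so \eqref{eq:point} gives
\begin{equation}
  \pc\ge\frac12\!\!\sum_{\substack{\bx,\by,\bz:\\ \bar d(\bx,\bz)\le\Delta}}\!\!
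  P^n(\bx,\by)\min\{Q^n(\bz|\by),MQ^n(\bz)\}.\label{eq:sum}
\end{equation}
Whenever $Q^n(\bx,\by,\bz)>0$, the summand equals $Q^n(\bx,\by,\bz)\,2^{-nL_n}$,
where
\begin{align*}
  L_n&=\frac1n\sum_{i=1}^n\Big(\log\frac{Q(x_i,y_i)}{P(x_i,y_i)}
       +\log\frac{Q(z_i|x_i,y_i)}{Q(z_i|y_i)}\Big)\\
     &\qquad+\Big|\frac1n\sum_{i=1}^n\log\frac{Q(z_i|y_i)}{Q(z_i)}
       -\frac{\log M}{n}\Big|^+ .
\end{align*}
The three log-ratios are finite on the support of $Q$. Their means under $Q$ are
$D(Q_{XY}\|P_{XY})$, $I_Q(X;Z|Y)$ and $I_Q(Y;Z)$. As $\frac1n\log M\to R$, the
weak law of large numbers yields
\[
  Q^n\{L_n\le F(Q,R)+\epsilon\}\to1.
\]
Next, $Q^n\{\bar d\le\Delta\}\ge Q^n\{\bar d\le\E_Q[d(X,Z)]\}$. The right side
equals $1$ if $d(X,Z)$ has zero variance under $Q$. Otherwise it tends to $1/2$ by
the central limit theorem. Hence, for all large $n$, the triples with both
$\bar d\le\Delta$ and $L_n\le F(Q,R)+\epsilon$ have $Q^n$-probability at least
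$1/4$. Keeping only these triples in \eqref{eq:sum} proves \eqref{eq:ach}.
\hfill\IEEEQED

\section{Converse}\label{sec:conv}
Take any code of rate $R$ whose probability of correct reconstruction is $p>0$. We
exhibit a $Q\in\mathcal Q(\Delta)$ with $p\le2^{-nF(Q,R)}$, which implies
$\pc(n,R,\Delta)\le2^{-nE(R,\Delta)}$.

Let $(\tX^n,\tY^n)$ have the law of $(X^n,Y^n)$ conditioned on correct
reconstruction, and put $\tZ^n=g_n(f_n(\tY^n))$. Let $J$ be uniform on $[n]$ and
independent of these sequences, and let $Q$ be the law of $(\tX_J,\tY_J,\tZ_J)$.
Then $Q_{XY}\ll P_{XY}$, and $\bar d(\tX^n,\tZ^n)\le\Delta$ with probability one.
Thus $Q\in\mathcal Q(\Delta)$.

The pmf of $(\tX^n,\tY^n)$ equals $P^n/p$ on its support, so
\begin{align}
  &H(\tX^n,\tY^n)=\log p-n\,\E_Q[\log P(X,Y)]\nonumber\\
  &\quad=\log p+nD(Q_{XY}\|P_{XY})+nH_Q(X,Y).\label{eq:identity}
\end{align}
To bound this entropy, recall that the chain rule and the fact that conditioning
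reduces entropy give
\[
  H(A^n|B^n)\le nH(A_J|B_J,J)\le nH(A_J|B_J)
\]
for any pair $(A^n,B^n)$ independent of $J$. Since $\tZ^n$ is a function of
$\tY^n$ and takes at most $2^{nR}$ values,
\begin{align*}
  H(\tX^n|\tY^n)&=H(\tX^n|\tY^n,\tZ^n)\le nH_Q(X|Y,Z),\\
  H(\tY^n)&\le nH_Q(Y),\\
  H(\tY^n)&=H(\tZ^n)+H(\tY^n|\tZ^n)\\
          &\le nR+nH_Q(Y|Z).
\end{align*}
Adding the first bound to the smaller of the other two,
\begin{align}
  \tfrac1nH(\tX^n,\tY^n)&\le H_Q(X,Y)-I_Q(X;Z|Y)\nonumber\\
  &\qquad-|I_Q(Y;Z)-R|^+.\label{eq:upper}
\end{align}
Together, \eqref{eq:identity} and \eqref{eq:upper} give $\log p\le-nF(Q,R)$.
\hfill\IEEEQED

\section{Continuity and Rate Regime}\label{sec:regime}
We now prove Proposition~\ref{prop:regime}. Each function $F(Q,\cdot)$ is
$1$-Lipschitz, and therefore so is their minimum $E(\cdot,\Delta)$.

The minimum in \eqref{eq:E} is attained, and the three terms of \eqref{eq:F} are
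nonnegative. So $E(R,\Delta)=0$ if and only if all three vanish for some
$Q\in\mathcal Q(\Delta)$. The first two vanish exactly when $Q=P_{XY}Q_{Z|Y}$, and
the third exactly when $I_Q(Y;Z)\le R$. Such a $Q$ exists if and only if
$R\ge R_{\mathrm r}(\Delta)$.
\hfill\IEEEQED

\section{Concluding Remarks}
For finite-alphabet memoryless sources and additive distortion, the exponent of Wu
and Joudeh follows from the pointwise bound \eqref{eq:point} and the entropy
identity \eqref{eq:identity}. The only outside facts used are basic entropy
inequalities and the two classical limit theorems for bounded i.i.d.\ variables.
The code has exactly $\lfloor2^{nR}\rfloor$ messages and needs no slack in the
distortion constraint. The endpoints $R=0$ and $\Delta=\Delta_0$, and sources
without full support, are therefore covered by the same argument.

\end{document}
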